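# LOGISTIC REGRESSION WITHOUT GROWTH RATE ASSUMPTIONS: A UNIFORM GAUSSIAN APPROXIMATION AND ITS SHARP RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The regularized logistic regression classifier of a Gaussian mixture is known to be close to an explicit Gaussian vector when the dimension p is proportional to the sample size n, the covariance is bounded and the penalty is fixed. We show that, for the direction of the classifier, none of these conditions is needed. If the Bayes error is bounded away from zero, the approximation holds with error $O(n^{-1/4}\log^4 n)$, uniformly over all dimensions, covariances and positive penalties. This covers the maximum margin limit and the separability threshold itself. The exponent 1/4 is optimal, even for the misclassification rate alone, and the condition on the Bayes error cannot be dropped.

*Index Terms*— High dimensional statistics, logistic regression, Gaussian mixtures, non-asymptotic bounds.

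## 1. INTRODUCTION

Exact descriptions of high dimensional classifiers are usually derived in one scaling regime at a time. A given data set does not come with such a regime: its covariance eigenvalues may span many orders of magnitude, as may the penalties tried during tuning. It is therefore useful to know how wrong these descriptions can be in the worst case.

Following Sur and Candès [1], Mai, Liao and Couillet [2] found that the ridge-regularized logistic classifier $\beta$ of the mixture $\mathcal N(\pm\mu,C)$ satisfies $\|\beta-\bar\beta\|\to0$ for an explicit Gaussian vector $\bar\beta$. There $p/n$ converges, $\|\mu\|$ and $\|C\|$ are bounded, and the penalty $\lambda$ is fixed. This result has been extended to other losses and penalties and to several classes [3–5], and recently to non-Gaussian data [6,7]. Finite sample bounds [8] and maximum margin asymptotics [9] are available in related models. These works concern the proportional regime, and their approximations are not uniform in $C$ and $\lambda$. Outside that regime, a dimension-free theory exists for ridge regression [10], which has a closed form. The analyses [11,12] treat the maximum margin classifier when it coincides with least squares.

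The aim of this article is a version of the theorem of [2] whose constant is independent of $p$, $C$ and $\lambda$. We obtain one and show that its worst case error is $n^{-1/4}$ up to logarithms. To our knowledge, even uniform convergence without a rate was not known.

The main obstacle is that the objective has no uniform curvature, and near the separability threshold the norm of $\beta$ need not concentrate. We therefore control the direction of $\beta$ without locating its norm, by a monotonicity inequality whose errors are measured against the actual, random scale of the solution.

Section 2 introduces the model, Section 3 states and discusses the results, and Section 4 contains the proofs.

## 2. PRELIMINARIES

Let $(x_i,y_i)$, $i\le n$, be independent, with $y_i=\pm1$ equally likely and $x_i\sim\mathcal N(y_i\mu,C)$, where $C\in\mathbb R^{p\times p}$ is positive definite. With $\tilde x_i=y_ix_i$, the classifier $\beta$ minimizes

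$$\frac1n\sum_{i=1}^n\log\big(1+e^{-\beta^T\tilde x_i}\big)+\frac\lambda2\|\beta\|^2,\qquad\lambda>0.\tag{1}$$

Write $\|b\|_C^2=b^TCb$ and let $Q$ be the standard Gaussian tail function. The misclassification rate of $b$ is $\mathrm{Err}(b)=Q(\mu^Tb/\|b\|_C)$. We only require that the Bayes error $Q(\|C^{-1/2}\mu\|)$ be bounded below.

**Assumption 1** (Hard problem). *$\|C^{-1/2}\mu\|\le B$.*

Let $\psi(t)=1/(1+e^t)$ and $\operatorname{logit}c=\log\frac c{1-c}$. Let $g_\kappa(r)$ be the solution $c$ of $c=\psi(r+\kappa c)$, that is, of $\operatorname{logit}c+\kappa c=-r$. Put

$$\nu=C^{-1/2}\mu,\qquad\Lambda=\lambda C^{-1},\qquad R=(\Lambda+\tau I)^{-1}.$$

By Gaussian integration by parts, the equations of [2] can be written, with $r\sim\mathcal N(m,\sigma^2)$, as

$$\eta=\mathbb Eg_\kappa(r),\qquad\gamma=\mathbb Eg_\kappa^2(r),\qquad\tau=-\mathbb Eg_\kappa'(r),\tag{2}$$

$$m=\eta\,\nu^TR\nu,\qquad\sigma^2=\eta^2\|R\nu\|^2+\frac\gamma n\operatorname{tr}R^2,\qquad\kappa=\frac1n\operatorname{tr}R.\tag{3}$$

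**Lemma 1.** *The system (2)–(3) has a solution with $\eta,\gamma,\tau>0$. Every such solution satisfies $m/\sigma\le\|\nu\|$ and $\sqrt\gamma/\eta\le2/Q(1+m/\sigma)$.*

Fix any such solution and define $\bar\beta$ by

$$(\lambda I+\tau C)\bar\beta\sim\mathcal N(\eta\mu,\gamma C/n).$$

## 3. THEORETICAL ANALYSIS

### 3.1. Main results

**Theorem 1** (Distribution of $\beta$). *For every $B$ there is a constant $K$ such that, for all $n\ge2$, $p$, $\mu$, $C$ and $\lambda>0$, the vectors $\beta$ and $\bar\beta$ admit a coupling with the following properties.*

*(i) If Assumption 1 holds, or merely $\gamma/\eta^2\le B$, then*

$$\mathbb E\left\|\frac\beta{\|\beta\|_C}-\frac{\bar\beta}{\|\bar\beta\|_C}\right\|_C\le K\,\frac{\log^4n}{n^{1/4}}.$$

*(ii) If $\|\mu\|$, $\|C\|$, $\operatorname{tr}C/n$ and $1/\lambda$ are at most $B$, then $\mathbb E\|\beta-\bar\beta\|\le K\sqrt{\log n/n}$.*

Part (i) is the main result. Part (ii) records that the same coupling recovers the theorem of [2].

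**Corollary 1** (Test performance). *Let Assumption 1 hold and set $\zeta=\sqrt{\gamma/n}\,\|R\|/\sigma$. Then $\zeta\le\|C\|/\sqrt{\operatorname{tr}C^2}$ and, with $K$ depending only on $B$,*

$$\mathbb E|\mathrm{Err}(\beta)-\mathrm{Err}(\bar\beta)|\le K\frac{\log^4n}{n^{1/4}},\qquad\mathbb E\Big|\mathrm{Err}(\beta)-Q\Big(\frac m\sigma\Big)\Big|\le K\Big(\frac{\log^4n}{n^{1/4}}+\zeta\Big).$$

**Theorem 2** (Sharpness). *(i) There is an absolute constant $K$ such that, for every large multiple $n$ of 4, some $(p,\mu,C,\lambda)$ with $\|\nu\|\le2$ and $\zeta\le2/\sqrt n$ makes the expectations in Theorem 1(i) and Corollary 1 at least $n^{-1/4}/K$ under every coupling.*

*(ii) There is a sequence of models with $p=n/2+1$ and $\|\mu\|,\|C\|\le1$, violating Assumption 1, for which $\liminf\mathbb E|\mathrm{Err}(\beta)-\mathrm{Err}(\bar\beta)|>0$ under all couplings.*

### 3.2. Interpretation

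A single system thus describes logistic regression for $p\ll n$, $p\sim n$ and $p\gg n$, with any spectrum. As $\lambda\to0$, the direction of $\beta$ tends to the maximum margin direction on separable data [13], and to the maximum likelihood direction otherwise. By bounded convergence, the bounds of Corollary 1 hold for this limiting classifier after taking $\limsup_{\lambda\to0}$. No distance from the separability threshold is required.

The deterministic formula $Q(m/\sigma)$ is valid uniformly in $\lambda$ once the effective rank $\operatorname{tr}C^2/\|C\|^2$ is large. Otherwise the randomness of $\bar\beta$ can matter. For $\mu=(1,0)$, $C=\operatorname{diag}(1,\sqrt n)$ and $\lambda\to\infty$, the classifier aligns with the sample mean. Its error is then asymptotically $Q((1+G^2)^{-1/2})$ with $G\sim\mathcal N(0,1)$, and the first bound of Corollary 1 captures this law.

The exponent 1/4 comes from the separability threshold. In the example of Theorem 2(i), changing the signal by $n^{-1/2}$, which the data cannot reliably detect, moves the predicted error by at least a multiple of $n^{-1/4}$. We do not claim that the power of the logarithm is optimal.

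## 4. TECHNICAL APPROACH

We first show that $\beta$ solves the stationarity equations of Gordon's auxiliary problem [14], driven by nearly Gaussian noise. We then prove that the direction of the solution is uniformly stable.

In Sections 4.1–4.6, $K$ and $O(\cdot)$ depend only on an upper bound for $\gamma/\eta^2$, which Lemma 1 provides under Assumption 1. We may take $n$ larger than any such constant. Set $L=\log n$ and $\epsilon=\sqrt{L/n}$. We work with $w=C^{1/2}\beta$ and $\bar w=C^{1/2}\bar\beta\sim\mathcal N(\eta R\nu,\gamma R^2/n)$.

### 4.1. Scalar estimates

For $H\sim\mathcal N(0,1)$, let $c_*=g_\kappa(m+\sigma H)$ and $u_*=m+\sigma H+\kappa c_*$, so that $c_*=\psi(u_*)$.

*Proof of Lemma 1.* Equations (3) and (2) define a continuous map of $(\eta,\gamma,\tau)\in[0,1]^3$ into $(0,1]^3$, so Brouwer's theorem gives a solution. The bound on $m/\sigma$ is Cauchy–Schwarz.

Let $c_1=g_\kappa(-\sigma)$. As $g_\kappa$ decreases, $\eta\ge c_1Q(1+m/\sigma)$. If $c_1\ge1/2$, then $c_*\le2c_1$. Otherwise $\kappa c_1\ge\sigma$, and $c_*\le c_1(1+|H|)$ because $m\ge0$ and $g_\kappa$ is $1/\kappa$-Lipschitz. In both cases $\sqrt\gamma\le2c_1$. ∎

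Define

$$v=\sqrt{\gamma-\eta^2},\quad M=m+\kappa\eta,\quad U=\frac\eta\tau,\quad\ell=\frac\sigma U,\quad\Gamma=\frac1{\eta(1-\eta)}.$$

Since $\mathbb E[Hc_*]=-\tau\sigma$,

$$A:=\mathbb E[c_*u_*]=\eta M+\kappa v^2-\tau\sigma^2=\mathbb E[\bar w^T\Lambda\bar w]\ge0.$$

**Lemma 2.** *We have $\eta\le3/4$, $\kappa\tau\le1$, $\ell\le K$, and*

$$1\le U\le K(1+\kappa\eta),\qquad v\le K\tau\sigma=K\ell\eta,\qquad\tau(\kappa+\Gamma)=1+O(\ell),\tag{4}$$

$$\log(1/\eta)\le A/\eta+KL+K\epsilon U.\tag{5}$$

*Proof.* Since $c_*\le1/2$ for $H\ge0$, we have $\eta\le3/4$. Also $\tau\sigma\le v\le K\eta$, so $\ell\le K$. Next, $\tau=\mathbb E\Delta$ with

$$\Delta=\Big(\kappa+\frac1{c_*(1-c_*)}\Big)^{-1}\le\min(c_*,1/\kappa),$$

so $U\ge1$ and $\kappa\tau\le1$.

Let $q=\mathbb E[c_*;u_*\ge-1]$ and suppose $q\le\eta/2$. Using $A\ge0$ and $u\psi(u)\le\sqrt{\psi(u)}$,

$$\eta/2\le\mathbb E[c_*(u_*)_-]\le\mathbb E[c_*(u_*)_+]\le\sqrt q.$$

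Moreover $\gamma\ge(\eta-q)/2\ge\eta/4$, so $\eta\ge1/K$. Hence $q\ge\eta/K$ in every case. Cauchy–Schwarz gives

$$q^2\le\tau\,\mathbb E[c_*^2/\Delta;u_*\ge-1]\le\tau(\kappa\gamma+4\eta),$$

which is the upper bound on $U$. The Gaussian Poincaré inequality then gives $v\le\sigma\min(\sqrt\gamma,1/\kappa)\le K\tau\sigma$. The map $y\mapsto y/(1+\kappa y)$ is increasing, concave and zero at 0, so $|\Delta(\kappa+\Gamma)-1|\le4|c_*-\eta|/\eta$. This proves (4).

Inequality (5) is trivial if $\eta\ge n^{-2}$. Otherwise use $\log(1/c_*)\le u_*+(u_*)_-+\log2$ and $(u_*)_-\le\sigma|H|1_{c_*>1/2}$. By the Jensen and Hölder inequalities,

$$\eta\log(\eta/\gamma)\le\mathbb E[c_*\log(1/c_*)]\le A+\eta+K\sigma\sqrt\gamma\,\eta^{1/4},$$

and $\sigma\eta^{1/4}\le K\epsilon U$. ∎

### 4.2. The auxiliary equations

Identify vectors of $\mathbb R^n$ with step functions on $(0,1)$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|_q$ for the inner product and $L^q$ norms on $(0,1)$, while $\|\cdot\|$ remains Euclidean. Let $V=\mathbf 1^\perp\subset\mathbb R^n$, $u_i=\beta^T\tilde x_i$, $c=\psi(u)$, and

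$$\hat\nu=\frac1n\sum_iC^{-1/2}\tilde x_i,\quad\hat\sigma=\|w\|,\quad\hat\eta=|c|_1,\quad\hat v=|c-\hat\eta|_2.$$

Under the reference law $\mathbb P_0$, the vectors $\hat\nu\sim\mathcal N(\nu,I/n)$, $g\in\mathbb R^p$ and $h\in V$ are independent, the last two being standard Gaussian.

**Lemma 3.** *One can construct $(g,h)$ jointly with the data so that, with $\xi=g/\sqrt n$, the numbers $\hat\tau=-\langle h,c\rangle/\hat\sigma$ and $\hat\kappa=\xi^Tw/\hat v$ are almost surely positive and*

$$(\Lambda+\hat\tau I)w=\hat\eta\hat\nu+\hat v\xi,\qquad u=\hat\nu^Tw+\hat\sigma h+\hat\kappa(c-\hat\eta).\tag{6}$$

*Every event $E$ determined by $(\hat\nu,g,h)$ has $\mathbb P(E)\le1/n+Kn^5\mathbb P_0(E)^{1/2}$. Given $\hat\nu$, the relative entropy of $(g,h)$ with respect to the standard Gaussian law is at most $KL$.*

The proof is a Kac–Rice computation (see [15] for its use on empirical risks), combined with the Godsil–Gutman expansion of an expected determinant over matchings [16].

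*Proof.* Condition on $\hat\nu$. The matrix $Z$ with rows $C^{-1/2}\tilde x_i-\hat\nu$ is a standard Gaussian map from $\mathbb R^p$ to $V$. For a generic point $x=(w,c)\in\mathbb R^p\times(0,1)^n$ and a matrix $Y$, put

$$F_Y(x)=\big(n\Lambda w-(\mathbf 1^Tc)\hat\nu-Y^Tc,\ \ (\hat\nu^Tw)\mathbf 1+Yw+\operatorname{logit}c\big).$$

Its Jacobian $J_Y$ has positive definite symmetric part. So $F_Y$ is a diffeomorphism onto its image, and the principal minors of $J_Y$ are positive in any orthonormal basis.

The trained pair $\hat x$ is the zero of $F_Z$. Write $c_0$ for the projection of $c$ on $V$. At $\hat x$, $w=0$ forces $c_0=0$, which forces the null event $Z\Lambda^{-1}\hat\nu=0$.

*Construction.* Fix $x$ with $w,c_0\ne0$. Let $a=w/\|w\|$ and $b=c_0/\|c_0\|$, and let $\Pi_a,\Pi_b$ project on $a^\perp$ and $V\cap b^\perp$. Then

$$Y:=Z-\Pi_bZ\Pi_a=h_\perp a^T+bg_\perp^T+z\,ba^T,$$

where $g_\perp\in a^\perp$, $h_\perp\in V\cap b^\perp$, $z\in\mathbb R$ and $\Pi_bZ\Pi_a$ are independent standard Gaussians. Also $F_Z(x)=F_Y(x)$. Define $d_{jk}\ge0$, which are sums of principal minors, by

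$$\det\big(J_Y+\operatorname{diag}(\alpha\Pi_a,\alpha'\Pi_b)\big)=\sum_{j,k}d_{jk}\,\alpha^j\alpha'^k.$$

Expand $\det J_Z$ in bases adapted to the projections. A term has nonzero mean given $Y$ only if each entry of $\Pi_bZ\Pi_a$ in it occurs twice. Such a pair forms a transposition and contributes $+1$. Two sets of size $k$ have $k!$ matchings, so

$$\mathbb E[\det J_Z\mid Y]=\sum_kk!\,d_{kk}.\tag{7}$$

Draw $y>0$ with density $e^{-y}\sum_kd_{kk}y^k/\sum_kk!d_{kk}$. This is a mixture of Gamma laws with mean at most $n$. Let $s,t>0$ solve $s-t=z$ and $st=y$, and set $g=g_\perp+sa$, $h=h_\perp-tb$. Then $Y=ha^T+bg^T$. Applied at $x=\hat x$, this procedure gives (6), with $\hat\tau,\hat\kappa>0$.

*Law of $(g,h)$.* For fixed $(g,h)$, let $G(x)=F_{ha^T+bg^T}(x)$ on the convex set $\Omega_{g,h}=\{x:g^Tw>0,\ h^Tc<0\}$, with $a,b$ now varying with $x$. With $s=g^Ta$, $t=-h^Tb$ and $\varrho=\|c_0\|/\|w\|$,

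$$DG=J_Y+\operatorname{diag}(t\varrho\,\Pi_a,\ s\varrho^{-1}\Pi_b).$$

So $G$ is also a diffeomorphism onto its image, and

$$W:=\sqrt{2\pi}\,(s+t)\,\frac{\sum_kd_{kk}(st)^k}{\det DG}\le\sqrt{2\pi}\,(s+t).$$

Let $f(x,g,h)$ be continuous with compact support in $\{x\in\Omega_{g,h}\}$, and let $\bar f(x,Z)$ be its average over $y$. The map $(s,t)\mapsto(z,y)$ has Jacobian $s+t$, and $z^2/2+y=(s^2+t^2)/2$. With (7), this gives, for each $x$ and each bounded continuous $\varphi$,

$$\mathbb E\big[\bar f(x,Z)\,\varphi(F_Z(x))\det J_Z(x)\big]=\mathbb E_0\big[fW\,\varphi(G(x))\det DG(x)\big].$$

Integrate over $x$, change variables by $F_Z$ on the left and by $G$ on the right, and let $\varphi$ run through an approximate identity. Bounded convergence yields $\mathbb Ef(\hat x,g,h)=\mathbb E_0[fW]$, where $fW$ is evaluated at the zero of $G$ and is 0 if there is none. Thus $(g,h)$ has density $W$.

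*Bounds.* By (6), $b$ and $h$ are oppositely ordered. Keeping only the extreme pair,

$$\|h\|\ge t=\frac1n\sum_{i<j}|h_i-h_j||b_i-b_j|\ge\frac{\|h\|}{n^2}.$$

Hence $W\le S(1+y)$ with $S=\sqrt{2\pi}n^2(\|h\|+\|h\|^{-1})$, and $\mathbb E_0S^2\le Kn^5$. Since $\mathbb P(y>n^2)\le1/n$, Cauchy–Schwarz gives the bound on $\mathbb P(E)$. Finally $\log W\le2\log(1+y)+\log(S^2/W)$, so Jensen's inequality gives $\mathbb E\log W\le KL$. ∎

Put $w_*=R(\eta\hat\nu+v\xi)$. Talagrand's inequality [17] bounds the squared Wasserstein-2 distance to the standard Gaussian law by twice the relative entropy. Applied given $\hat\nu$, it provides a standard Gaussian $g^\circ$, independent of $\hat\nu$, with $\mathbb E\|g-g^\circ\|^2\le KL$. Our coupling is $\bar w=R(\eta\hat\nu+vg^\circ/\sqrt n)$. It has the required law, and by (4) and $\|R\|\le1/\tau$,

$$\mathbb E\|w_*-\bar w\|^2\le K\epsilon^2\sigma^2.\tag{8}$$

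### 4.3. The monotonicity inequality

Realize $H$ on $(0,1)$ so that it is monotonically coupled with $h$. Let $\sigma_+=\sigma+\epsilon\eta\|R\|$. Since $\eta\|R\|\le\min(\sqrt n\sigma,U)$,

$$\sigma_+\le\min\big(2\sqrt L\,\sigma,\ (\ell+\epsilon)U\big).$$

With $\mathbb P_0$-probability at least $1-Kn^{-12}$, the following hold:

- (a) $|h-H|_2\le K\epsilon$ and $|h|_\infty\le K\sqrt L$;
- (b) $\eta\|R\hat\nu\|+\eta\|R\xi\|\le K\sigma_+$ and $\eta\|R\hat\nu\|\ge\sigma/K-K\epsilon U$;
- (c) $|\xi^TR\hat\nu|+\tau|\xi^TR^2\hat\nu|\le K\epsilon\|R\hat\nu\|$;
- (d) $\eta|\xi^TR\xi-\kappa|+|\eta\hat\nu^TR\hat\nu-M|\le K\epsilon\sigma_+$;
- (e) $|\|w_*\|-\sigma|\le K\epsilon U$ and $A_*:=w_*^T\Lambda w_*\le KLA$.

For (a), the Wasserstein-2 distance between $\mathcal N(0,1)$ and its empirical measure has mean square $O(\log\log n/n)$ [18] and is $n^{-1/2}$-Lipschitz in the sample. Centering the sample costs $O(\epsilon)$. The other bounds follow from (3), Gaussian concentration and the Hanson–Wright inequality.

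By Lemma 3, (a)–(e) hold with $\mathbb P$-probability at least $1-K/n$. The next statement is deterministic.

**Lemma 4** (Uniform stability). *If (6) and (a)–(e) hold, there is $\varsigma>0$ with $\|\varsigma w-w_*\|\le KL^{5/2}\sqrt\epsilon\,\sigma$.*

Its proof occupies Sections 4.3–4.5. Let $1-\vartheta$ be the cosine of the angle between $w$ and $w_*$. Set

$$N=(\tau+\hat\tau)\hat\sigma,\qquad\omega=(u_*-u)(c-c_*)\ge0,$$

$$D_1=(w-w_*)^T\Lambda(w-w_*),\qquad D_2=|\omega|_1,\qquad\mathcal E=D_1+D_2+N\|w_*\|\vartheta.$$

Since $\omega\ge(c-c_*)\log(c/c_*)\ge(c-c_*)^2/(c+c_*)$, joint convexity and Cauchy–Schwarz give

$$D_2\ge(\hat\eta-\eta)\log(\hat\eta/\eta),\qquad|c-c_*|_1^2\le(\hat\eta+\eta)D_2.\tag{9}$$

As $|h|_2\le2$ and $\langle u,c-\hat\eta\rangle\le0$,

$$\hat\tau\hat\sigma\le2\hat v,\qquad\hat\kappa\hat v\le2\hat\sigma.\tag{10}$$

Define $e_1=\hat\nu^Tw_*-M$, $e_2=\xi^Tw_*-\kappa v$ and $e_3=\|w_*\|-\sigma$. Then $|e_1|,|e_2|\le K\epsilon\sigma_+$ and $|e_3|\le K\epsilon U$.

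Expand $w^T\Lambda w_*$ once by (6) and once by the definition of $w_*$. Using $\langle c-\hat\eta,c_*-\eta\rangle\le\hat vv$,

$$w^T\Lambda w_*-\langle c,u_*\rangle\ge\hat\tau\hat\sigma(\|w_*\|\vartheta-e_3)+\hat\eta e_1+\hat ve_2+\sigma\langle c-\hat\eta,h-H\rangle,$$

$$w^T\Lambda w_*-\langle c_*,u\rangle\ge\tau\hat\sigma(\|w_*\|\vartheta-e_3)-\hat\sigma\langle c_*-\eta,h-H\rangle.$$

By (6), $\hat A:=w^T\Lambda w=\langle c,u\rangle$. The two left sides therefore sum to $A_*-A-D_1-D_2$. Moreover $A_*-A=\eta e_1+ve_2-2\tau\|w_*\|e_3+\tau e_3^2$. Adding the inequalities gives a crude and a fine bound:

$$\mathcal E\le A_*-A+K\epsilon(U|c|_2+\eta\hat\sigma),\qquad|A_*-A|\le K\epsilon\eta U,\tag{11}$$

$$\mathcal E\le(\eta-\hat\eta)e_1+(v-\hat v)e_2+(N-2\tau\|w_*\|)e_3+\tau e_3^2+K\epsilon|\hat\sigma(c_*-\eta)-\sigma(c-\hat\eta)|_2.\tag{12}$$

Next, the vector $R(\hat\eta\hat\nu+\hat v\xi)=w+(\hat\tau-\tau)Rw$ has norm at most $N/\tau$. Pair it with $R\hat\nu$, and then with $\xi$. By (b)–(d),

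$$\tau\hat\eta\|R\hat\nu\|\le N+K\epsilon\hat v,\qquad\tau|\hat\kappa-\kappa|\hat v\le K\epsilon\hat v+K(\ell+\epsilon)N.\tag{13}$$

We shall distinguish two cases. If $\kappa\eta>1$, then $\kappa\tau\ge1/K$ by (4). If $\kappa\eta\le1$, then $U,\sigma\le K$, and for every constant $K_1$ there is $K$ with

$$K_1\epsilon|c|_2\le D_2+K\epsilon\eta.\tag{14}$$

To prove (14), take $y=K_1\epsilon c/|c|_2$, so that $0\le y\le K_1\sqrt L$. Considering separately $c\ge c_*e^y$ and $c<c_*e^y$ shows that $(c-c_*)y\le\omega+c_*y^2e^y$. Since $\log c_*$ is $\sigma$-Lipschitz in $H$, we have $|c_*|_4\le K\eta$. By Hölder's inequality, the integral of $c_*y^2e^y$ is at most $K\eta e^{K\sqrt L}L^{1/4}\epsilon^{3/2}\le K\epsilon\eta$. Also $\langle c_*,y\rangle\le K\epsilon\eta$, and (14) follows.

### 4.4. Proof of Lemma 4 when $\ell\ge1/L$

Here $U/(2L)\le\|w_*\|\le2\sigma$. Taking $\varsigma=\|w_*\|/\hat\sigma$, it suffices to prove

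$$N\|w_*\|\vartheta\le KL^4\epsilon UN.\tag{15}$$

Note that $\eta\hat\sigma\le UN$. Also, (b) and (13) give

$$\hat\eta\le KL(N+\epsilon\hat v).\tag{16}$$

*Case $\kappa\eta\le1$.* By (11) and (14), $\mathcal E\le D_2/2+K\epsilon(N+\eta)$. If $\hat\eta\le\eta/4$, then $\eta\le D_2$ by (9). Otherwise (16) and (14) give $\eta\le KL(N+D_2+\epsilon\eta)$. Either way $\eta\le KL(N+D_2)$, and (15) follows.

*Case $\kappa\eta>1$.* By (13) and (10), $\tau\kappa\hat v\le KN+K\epsilon\hat v$. Hence $\hat v\le KN$, and $|c|_2\le KLN$ by (16). So (11) becomes

$$\mathcal E\le A_*-A+KL\epsilon UN.$$

If $\hat\eta\ge\eta/L^3$, then $A_*-A\le KL^4\epsilon UN$, and (15) holds.

If $\hat\eta<\eta/L^3$, then (9) gives $D_2\ge\frac\eta2\log(\eta/\hat\eta)\ge\eta$. Using $u\le\log(1/c)$, concavity and (5),

$$\hat A\le\hat\eta\log(\eta/\hat\eta)+\hat\eta\log(1/\eta)\le KL^{-2}(A+D_2)+K\epsilon U\hat\eta.$$

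Together with (e), this yields

$$A_*-A-D_1\le2\sqrt{KLA\hat A}-A\le KL\hat A-A/2\le D_2+KL^2\epsilon UN,$$

and (15) holds again.

### 4.5. Proof of Lemma 4 when $\ell<1/L$

Now $\|w_*\|$ need not concentrate, so we show instead that $c$ is nearly constant and identify $\hat\tau$. Let $\delta=\ell+\sqrt\epsilon$ and $\delta_1=\sqrt L\delta$, both of which tend to zero. Put

$$d=|\hat\eta-\eta|+|\hat v-v|,\qquad q=(\hat\eta-\eta)\hat\nu+(\hat v-v)\xi=\Lambda(w-w_*)+\hat\tau w-\tau w_*.$$

*Step 1: eliminating $\hat\sigma$ from (11).* On $\{|H|\le1\}$, monotonicity of $c_*$ gives $|c_*-\eta|\le Kv\le K\ell\eta$. On this set, $|u-u_*|\ge1$ therefore implies $|c-c_*|\ge\eta/K$, so $|u-u_*|\le1+K\omega/\eta$.

Integrating $u-u_*$ against $H1_{|H|\le1}$ and using (6) and (a), we get $\hat\sigma\le K(\hat\kappa\hat v+U+D_2/\eta)$. By (13) and (10), $\hat\kappa\hat v\le K\hat v/\tau+K\delta\hat\sigma$. Thus $\eta\hat\sigma\le K(U\hat v+\eta U+D_2)$, and (11) gives

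$$\mathcal E\le K\epsilon U(|c|_2+\eta).\tag{17}$$

*Step 2: $|c-\eta|_1\le K\delta\eta$.* If $\kappa\eta\le1$, then (17) and (14) give $D_2\le K\epsilon\eta$. The claim follows from (9) and $v\le K\ell\eta$.

If $\kappa\eta>1$, then (b)–(d) and $M/\eta\ge\kappa\ge1/(K\tau)$ give $q^TRq\ge d^2/(K\tau)$. Since $R\Lambda R\preceq R$, the second expression for $q$ gives

$$q^TRq\le D_1+2\|Rq\|(\hat\tau\hat\sigma+\tau\|w_*\|).$$

By (b), $\|Rq\|\le K\delta d/\tau$. With (10) and (17), we obtain $d^2\le K(\epsilon\eta+\delta d)(d+\eta)$. So $d\le K\delta\eta$, which implies the claim.

*Step 3: $\hat\tau=\tau(1+O(\delta_1))$.* Let $\Psi(y)=\operatorname{logit}y+\hat\kappa y$. By (6), $\Psi(c_k)+\hat\sigma h_k$ does not depend on $k$. For $|y-\eta|\le\eta/8$, the ratio $\Psi'(y)/\Psi'(\eta)$ is bounded below and equals $1+O(|y-\eta|/\eta)$.

By (a), Step 2 and Markov's inequality, there are $i,j$ with $h_i-h_j\ge1$ and $c_i,c_j=\eta(1+O(\delta))$. Hence $\hat\sigma\le K\delta\eta\Psi'(\eta)$. As $|h|_\infty\le K\sqrt L$ and $\Psi$ increases, every $c_k$ equals $\eta(1+O(\delta_1))$. So, for all $k,l$,

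$$c_k-c_l=-(1+O(\delta_1))\,\hat\sigma(h_k-h_l)/\Psi'(\eta).$$

Average over pairs, using $|h|_2=1+O(\epsilon)$ and $\Psi'(\eta)=\hat\kappa+\Gamma$:

$$\hat\tau(\hat\kappa+\Gamma)=1+O(\delta_1),\qquad\hat v=(1+O(\delta_1))\hat\tau\hat\sigma\le K\delta\eta.$$

In particular $d\le K\delta\eta$ in both cases, and (13) gives $|\hat\kappa-\kappa|\le K\delta(1/\tau+1/\hat\tau)$. Comparing with (4), we find $|1/\hat\tau-1/\tau|\le K\delta_1(1/\tau+1/\hat\tau)$, as required.

*Step 4.* Since $(\Lambda+\hat\tau I)(w-w_*)=q+(\tau-\hat\tau)w_*$, Step 3 and (b) give

$$\|w-w_*\|\le K\delta_1\sigma_+.$$

If $\ell\le\sqrt\epsilon$, this is at most $KL\sqrt\epsilon\sigma$, and we take $\varsigma=1$.

Otherwise $\delta\le2\ell$ and $\sigma_+\le2\sigma$. Thus $d,v,\hat v\le K\tau\sigma$, $|e_3|\le K\epsilon\sigma/\ell$ and $|N-2\tau\|w_*\||\le K\sqrt L\ell\tau\sigma$. Each term on the right of (12) is then at most $K\sqrt L\epsilon\tau\sigma^2$, while $N\|w_*\|\ge\tau\sigma^2$. Hence $\vartheta\le K\sqrt L\epsilon$, and we take $\varsigma=\|w_*\|/\hat\sigma$. ∎

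### 4.6. Proofs of Theorem 1 and Corollary 1

*Part (i).* By Lemma 4, (8) and Markov's inequality, outside an event of probability $KL/\sqrt n$,

$$\left\|\frac w{\|w\|}-\frac{\bar w}{\|\bar w\|}\right\|\le\min\Big(2,\ \frac{KL^3n^{-1/4}\sigma}{\|\bar w\|}\Big).$$

Since $\mathbb E\|\bar w\|^2=\sigma^2$, the Carbery–Wright inequality for quadratic polynomials [19] gives $\mathbb P(\|\bar w\|\le x\sigma)\le Kx$ for all $x>0$. Integrating the displayed bound costs one more factor $L$.

*Part (ii).* As $R\preceq C/\lambda$, (3) gives $m,\sigma,\kappa\le K$. So $\eta\ge1/K$, and $\gamma/\eta^2$ and $U$ are bounded. Let $\varrho=\|C^{-1/2}(w-w_*)\|+|c-c_*|_2$. Since $\psi$ is Lipschitz, $\mathcal E\ge\varrho^2/K$.

On (a)–(e), the differences $\hat\eta-\eta$, $\hat v-v$, $\hat\sigma-\sigma$ and $\hat\tau\hat\sigma-\tau\sigma=\langle H,c_*\rangle-\langle h,c\rangle$ are $O(\varrho+\epsilon)$. Thus (12) gives $\varrho^2\le K\epsilon(\varrho+\epsilon)$, that is, $\varrho\le K\epsilon$. Passing from $w_*$ to $\bar w$ costs $K\epsilon$ in mean, because $\|C^{-1/2}R\|\le K$. The complementary event contributes at most $K/\sqrt n$, because $\|\beta\|^2\le2/\lambda$ and $\mathbb E\|\bar\beta\|^2=A/\lambda\le1/\lambda$. ∎

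*Corollary 1.* The first bound holds because $\mathrm{Err}$ is $\|\nu\|$-Lipschitz in $w/\|w\|$. The second follows from it and from the Poincaré inequality, which gives

$$\mathbb E|\mathrm{Err}(\bar\beta)-Q(m/\sigma)|\le\sigma^{-1}\mathbb E\big[\|\nu\|\,|\|\bar w\|-\sigma|+|\nu^T\bar w-m|\big]\le3\|\nu\|\zeta.\tag{18}$$

Finally $\zeta^2\le\|R\|^2/\operatorname{tr}R^2\le\|C\|^2/\operatorname{tr}C^2$, by (3) and the concavity of $x\mapsto x/(\lambda+\tau x)$. ∎

### 4.7. Proof of Theorem 2

*Part (i).* Take $C=\operatorname{diag}(I_{n/4},k^{-2}I_{kn})$ with an integer $k\ge2$, and $\mu=(a,0,\dots,0)$ with $1\le a\le2$. Put

$$P_1=\frac\tau{\lambda+\tau},\quad P_2=\frac\tau{k^2\lambda+\tau},\quad y=\frac{\kappa c_*}\sigma,$$

and $T_0=-\mathbb E[Hy]=\kappa\tau$, $T_1=\mathbb Ey$, $T_2=\mathbb Ey^2$. Equations (3) become

$$T_0=\frac{P_1}4+kP_2,\qquad T_0^2=P_1^2\Big(a^2T_1^2+\frac{T_2}4\Big)+kP_2^2T_2,\qquad\frac m\sigma=\frac{a^2P_1T_1}{T_0}.\tag{19}$$

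We fix $n$ and take two successive limits, along subsequences.

First let $\lambda\to0$. As $kP_2\le1$, we have $\tau=O(\lambda)$. By (3) and Lemma 1, $\kappa\asymp1/\lambda$ and $\sigma\asymp\kappa\eta$, so $T_1\asymp1$. Since $\lambda\sigma^2\le A\le1$, we get $\sigma/\kappa\to0$. Also $\sigma\to\infty$: otherwise $m$ would be bounded, and $\kappa g_\kappa(r)\to\infty$ would force $\kappa\eta\to\infty$.

Now $y$ is 1-Lipschitz in $H$ and solves

$$y+\frac1\sigma\log\frac y{1-\sigma y/\kappa}=x_\lambda-H,\qquad x_\lambda=\frac{\log(\kappa/\sigma)-m}\sigma.$$

Because $T_1\asymp1$, $x_\lambda$ stays bounded, and $y\to(x-H)_+$ in $L^2$ for some $x$. So (19) holds in the limit with $T_j=T_j(x):=\mathbb E[(x-H)^j;H<x]$.

Next let $k\to\infty$, with $P_1\to P$. Then $kP_2^2\to0$, and $kP_2\to0$ if $P<1$. The value $x$ is bounded below, by Lemma 1 and $T_2/T_1^2\ge1/T_0$. It is bounded above by the first equation of (19) if $P<1$, and by the second if $P=1$. In the limit,

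$$T_0^2=P^2(a^2T_1^2+T_2/4),\qquad\text{and either }P=1\text{ or }T_0=P/4,\tag{20}$$

while $m/\sigma$ tends to $\theta=a^2\big(a^2+T_2/(4T_1^2)\big)^{-1/2}$.

Define $x_0<0$ by $T_0(x_0)=1/4$, and set $a_0^2=-x_0/(4T_1(x_0))\approx1.13$. Let $f(x)=T_0^2-a_0^2T_1^2-T_2/4$. The identity $T_2=T_0+xT_1$ gives $f(x_0)=0$ and $x_0^2/a_0^2+4T_2(x_0)=1$. For $x\ne x_0$,

$$T_0+x_0T_1=\mathbb E[(x-H)_+(x_0-H)]<\sqrt{T_2(x)T_2(x_0)},$$

so Cauchy–Schwarz in $\mathbb R^2$ gives $f(x)<0$. We compare two signal strengths.

- For $a=a_0$, (20) forces $x=x_0$. Indeed, either $f(x)=0$, or the strictly increasing function $a_0^2T_1^2+T_2/4$ equals $1/16$.
- For $a^2=a_1^2:=a_0^2-n^{-1/2}$, (20) and $P\le1$ give $f(x)\le-n^{-1/2}T_1(x)^2$. Since $f$ is smooth with maximum 0 at $x_0$, this forces $|x-x_0|\ge n^{-1/4}/K$.

The derivative of $T_2/T_1^2$ is $2(T_1^2-T_0T_2)/T_1^3<0$. The two values of $\theta\in[0,2]$ therefore differ by at least $n^{-1/4}/K$. So do the two values of $Q(m/\sigma)$, for a common large $k$ and small $\lambda$.

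We finish with Le Cam's two-point argument. The two data laws have relative entropy $n(a_0-a_1)^2/2\le1/8$, so the samples can be coupled to coincide with probability at least $3/4$. When they coincide, so do the classifiers, and the two error rates differ by at most $n^{-1/2}$. Hence $\mathbb E|\mathrm{Err}(\beta)-Q(m/\sigma)|\ge n^{-1/4}/K$ in one of the two models. Since $\zeta\le2/\sqrt n$, (18) and the Lipschitz property of $\mathrm{Err}$ give the other two lower bounds.

*Part (ii).* Take $C=\operatorname{diag}(I_{n/2},\alpha^2)$ and $\mu=(0,\dots,0,a)$. Let $\lambda\to0$ and then $\alpha\to0$. By [13] and continuity of the maximum margin solution, the direction of $\beta$ tends to that of $(\beta',b/a)$, where $(\beta',b)$ solves

$$\min\ \|\beta'\|^2+b^2/a^2\quad\text{subject to}\quad z_i^T\beta'+b\ge1,\quad i\le n.$$

Here $z_i\sim\mathcal N(0,I_{n/2})$ is the first block of $\tilde x_i$. By Wendel's formula [20], the $z_i$ lie in an open half-space through the origin with probability exactly $1/2$. In that case $b/\|\beta'\|\to0$ as $a\to0$. Otherwise the solution is $(0,1)$. We can thus choose $\lambda$ and $\alpha\le a\le1$, depending on $n$, so that $\mathrm{Err}(\beta)$ converges in law to the uniform distribution on $\{0,1/2\}$.

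On the other hand, $\mathrm{Err}(\bar\beta)=Q\big(G/\sqrt{S^2+G^2\alpha^2/a^2}\big)$, where $G$ is a Gaussian scalar and $S\to1$ in probability. If a subsequential limit law has an atom at $1/2$, then the mean and variance of $G$ tend to zero, and the whole limit law sits at $1/2$. The two laws therefore stay apart. ∎
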